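# Optimal Sequential Random Distortion Testing with an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential random distortion testing (RDT) decides whether the running mean of an arbitrary signal, observed in independent i.i.d. noise, stays within a tolerance of a model. We solve this problem without knowledge of the noise level, in any fixed dimension, to first order as the error probabilities vanish. First, let the noise be light-tailed, with a bounded positive density whose shape ranges over a compact class. One test controls both error probabilities for all signals, and is asymptotically the fastest for every eventually ergodic signal whose mean is interior to one of the hypotheses. It takes $\log(1/\alpha)/J$ samples at error level $\alpha$. For Gaussian noise, $J$ is given by the rate-distortion function of the observations, and for scalar Gaussian signals it is a water-filling capacity. Second, for Gaussian noise and unrestricted non-stationary signals, the minimax expected sample size is asymptotic to $C\log^3(1/\alpha)$. We identify $C$ and show that the same test attains it.

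**Index Terms**—Sequential testing, random distortion testing, unknown variance, rate-distortion function, minimax sample size.

## I. INTRODUCTION

A detector often faces a signal with no trusted statistical model and a noise whose power has not been measured. Each difficulty has its own theory. This paper treats the two together.

Random distortion testing, due to Pastor and Nguyen [1], addresses the first. In the sequential version of Khanduri, Pastor, Sharma and Varshney [2], [3], the hypotheses constrain only the running mean of the signal. Their algorithm, *Seq*RDT, is calibrated with a known noise variance, and its error control through a buffer is proved for Gaussian noise. The paper [2] gives no lower bound on the sample size and leaves vector observations to future work. Ansel et al. [4] insert an estimate of the variance into the fixed-sample test and obtain the level asymptotically.

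The second difficulty is Student's problem. No fixed sample size controls both errors when the variance is arbitrary [5]. For a constant signal at distance $a$ from the null value, in Gaussian noise of variance $\sigma^2$, sequential t-tests [6], [7] gather evidence at the optimal rate $\frac12\log(1+a^2/\sigma^2)$. Optimal rates are now known for general composite hypotheses on i.i.d. data [9]–[11]. For time-varying means, the sub-Gaussian bounds of [8] need a known variance proxy. In adversarial testing [12], the constraint bears on each sample separately.

These results do not cover the combined problem. When the signal is arbitrary, an observed fluctuation may belong to the signal or to the noise, so the sample variance does not estimate the noise level. The sample size depends on which noise laws the data can rule out. Our contributions are as follows.

- We construct a test, U-*Seq*RDT, that meets prescribed probabilities of false alarm (PFA) and missed detection (PMD) for all signals in $\mathbb R^d$. The noise may have any level, and any shape in a compact light-tailed class (Theorem 4.2).

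- For each eventually ergodic signal with mean interior to one of the hypotheses, it takes about $\log(1/\alpha)/J$ samples. No valid test is faster to first order, even if designed for that signal (Theorem 5.1).

- For Gaussian noise of unknown variance,
$$J=\inf_{D>0}\Big\{R(D)+\frac d2\log\frac{2\pi e\,(D+a^2)}{d}\Big\}-h. \tag{1}$$
Here $R$ and $h$ are the rate-distortion function and entropy rate of the observations, and $a$ is the distance from the signal mean to the false hypothesis. For scalar Gaussian signals, $J$ is the capacity at input power $a^2$ of the channel whose noise is the observed process (Theorem 5.2).

- For Gaussian noise of unknown variance and the worst non-stationary signal, the optimal expected sample size grows as $\log^3(1/\alpha)$, with a constant that we determine. It is infinite under the alternative if the outer tolerance $\tau_H$ of [2] is removed (Theorem 6.1).

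Several tools are borrowed. Lemma A.1 is a form of the duality between optimal betting and reverse information projection [13], [14], and of the dual formula for the rate-distortion function [15]. Countable families of block scores, averaged over offsets, are used for i.i.d. hypotheses in [11]. The piecewise treatment of a moving boundary in Appendix C follows small deviation theory [16].

Section II states the problem. Sections III and IV define the statistic and the algorithm. Sections V and VI prove optimality, Section VII discusses the results, and Section VIII concludes.

*Notation:* Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set, and $\langle U\rangle_N=N^{-1}\sum_{n\le N}U_n$. Relative entropy is $\mathrm{KL}$ and mutual information is $I$. For a law $F$ on $\mathbb R^d$, $f$ is its density, $F^k$ its $k$-fold product, and
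$$\Lambda_F(\lambda)=\log\int e^{\lambda\cdot v}F(dv),\qquad F_\lambda(dv)=e^{\lambda\cdot v-\Lambda_F(\lambda)}F(dv).$$
The positive constants $c,C$ may change from line to line.

## II. PROBLEM STATEMENT AND ASSUMPTIONS

We place the model $\xi_0$ at the origin. Fix $N_0\in\mathbb N$ and $0<\tau^-<\tau^+<\tau_H<\infty$, and set
$$A_0=\{u\in\mathbb R^d:|u|\le\tau^-\},\quad A_1=\{u\in\mathbb R^d:\tau^+\le|u|\le\tau_H\},\quad\Delta=\tau^+-\tau^-.$$
The problem is
$$\begin{cases}\text{Observation: } Y_n=\Xi_n+X_n,\ \text{ with $\Xi$ and $X$ independent},\\ X_1,X_2,\dots\text{ i.i.d. with unknown law in a class }\mathcal F,\\ \mathcal H_i:\ \langle\Xi\rangle_N\in A_i\text{ for all }N\ge N_0\text{ (a.s.)},\quad i=0,1.\end{cases} \tag{2}$$
For $d=1$ these are the hypotheses of [2, Eq. (6) and Assumption 2.2].

A test is a stopping time $T$ of $Y$ together with a decision $\mathcal D\in\{0,1\}$ made at time $T$. Given $\alpha_0,\alpha_1\in(0,1)$, let $\mathcal C$ be the class of tests such that
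$$\mathbb P[T<\infty,\ \mathcal D\ne i]\le\alpha_i$$
for $i=0,1$, every signal satisfying $\mathcal H_i$ and every noise law in $\mathcal F$. Thus $\alpha_0$ bounds the PFA and $\alpha_1$ bounds the PMD. We write
$$b_i=\log(1/\alpha_{1-i}).$$

### A. Assumptions

*Assumption 2.1 (Noise class):* $\mathcal F$ consists of the laws of $\sigma Z$ with $\sigma\in\Sigma$ and $Z\sim G\in\mathcal G$. The set $\Sigma$ is nonempty and closed in $(0,\infty)$, and may be all of $(0,\infty)$. The set $\mathcal G$ is a nonempty weakly compact set of centered laws such that:

(a) $\sup_{G\in\mathcal G}\int e^{t|z|}G(dz)<\infty$ for every $t>0$;

(b) the laws in $\mathcal G$ have densities with a common upper bound, and each density is bounded away from zero on bounded sets.

This assumption holds throughout.

*Example 1:* The *Gaussian class* is $\{\mathcal N(0,\sigma^2I_d):\sigma>0\}$. For a non-parametric example, let $\mathcal G$ contain all centered laws with a density between $c_1e^{-|z|^2}$ and $c_2e^{-|z|^{3/2}}$.

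*Assumption 2.2 (Eventually ergodic signal):* There is a stationary ergodic process $\bar\Xi$, with $\mathbb E|\bar\Xi_1|<\infty$ and mean $m$, such that $\Xi$ agrees from some finite random time onward with a process whose law is absolutely continuous with respect to that of $\bar\Xi$.

This covers ergodic signals with arbitrary finite transients, deterministic periodic signals, and irreducible finite Markov chains with any initial state. We use it only to evaluate the sample size. The test does not know $\bar\Xi$, and its error guarantees do not require the assumption.

*Remark 1:* Signals that almost surely agree from some time onward give mutually absolutely continuous laws for $Y$. Indeed, given the signals, only finitely many noise samples are translated, and the noise density is positive. Under Assumption 2.2, the law of $Y$ is therefore absolutely continuous with respect to the law $P$ of $\bar\Xi+X$.

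### B. The information rate

The law $P$ is stationary and ergodic. Its $k$-sample marginal $P_k$ has a bounded positive density $p_k$ and a finite first moment, hence a finite differential entropy $h_k$. The entropy rate $h=\lim h_k/k=\inf h_k/k$ is at least the entropy of $X_1$, so it is finite.

A *decomposition* of length $k$ is a random pair $(U,V)$, each with values in $(\mathbb R^d)^k$, such that $U+V\sim P_k$. We think of $U$ as a candidate signal and $V$ as the noise that it leaves. Its cost under $F\in\mathcal F$ is
$$C_F(U,V)=\mathrm{KL}(\mathbb P_{U,V}\,\|\,\mathbb P_U\otimes F^k)=I(U+V;U)-\sum_{t\le k}\mathbb E\log f(V_t)-h_k. \tag{3}$$
The second expression follows by multiplying and dividing the density by $p_k(U+V)$. Define
$$K_k(F,u)=\frac1k\inf\{C_F(U,V):\mathbb E\langle U\rangle_k=u\},\qquad K=\sup_kK_k,$$
$$J(A)=\inf_{u\in A}\ \inf_{F\in\mathcal F}K(F,u). \tag{4}$$
Thus $J(A)$ is the least cost per sample of explaining the observations by a signal with mean in $A$.

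## III. TEST STATISTIC

A *score* is a triple $s=(k,g,\lambda)$, where $k\in\mathbb N$, $\lambda\in\mathbb R^d$, and $g:(\mathbb R^d)^k\to\mathbb R$ is Lipschitz with compact support. Put
$$c_s(F)=\sup_x\ \log\int e^{g(x+v)}F_\lambda^k(dv),$$
so that $|c_s(F)|\le\|g\|_\infty$, and
$$L_N(s,F,u)=N\big[\lambda\cdot(\langle Y\rangle_N-u)-\Lambda_F(\lambda)\big]+\frac1k\sum_{t=1}^{N-k+1}\big[g(Y_t,\dots,Y_{t+k-1})-c_s(F)\big].$$
The first term is Chernoff's exponent for the running mean. The second measures evidence that the data are not any signal plus noise of law $F_\lambda$.

Fix a list $s_1,s_2,\dots$ of all scores with $\lambda\in\mathbb Q^d$ and $g$ in a countable set that, for each $k$, contains $0$ and is uniformly dense in the continuous functions of compact support. Our statistic is
$$S_N(A)=\inf_{u\in A,\ F\in\mathcal F}\ \max_{j\le N}L_N(s_j,F,u). \tag{5}$$
It is upper semicontinuous in the data, hence measurable.

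**Proposition 3.1:** Under $\mathcal H_i$, $\mathbb P[S_N(A_i)\ge x]\le Ne^{-x}$ for all $N\ge N_0$ and all $x$.

*Proof:* Condition on $\Xi=\xi$. Take $u=\langle\xi\rangle_N\in A_i$ and let $F$ be the true noise law. The exponential of the first term of $L_N$ is then the density of $F_\lambda^N$ with respect to $F^N$.

Split the second term according to the residue of $t$ modulo $k$. The windows in one residue class are disjoint. By the definition of $c_s$, the exponential of the sum over one class has mean at most $1$ under $F_\lambda^N$. Convexity of the exponential gives $\mathbb E\,e^{L_N(s,F,u)}\le1$. Markov's inequality and a union bound over $j\le N$ finish the proof. ∎

Under Assumption 2.2, the ergodic theorem and Remark 1 show that, almost surely, for every $j$,
$$\sup_{F,u}\big|N^{-1}L_N(s_j,F,u)-\ell(s_j,F,u)\big|\to0, \tag{6}$$
where
$$\ell(s,F,u)=\lambda\cdot(m-u)-\Lambda_F(\lambda)+\frac1k\Big[\int g\,dP_k-c_s(F)\Big].$$

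**Proposition 3.2:** Suppose that Assumption 2.2 holds with $m\in A_i$, and let $A=A_{1-i}$. Then $0<J(A)<\infty$, and $\liminf_N S_N(A)/N\ge J(A)$ almost surely.

*Proof:* Let $\bar\Sigma$ be the closure of $\Sigma$ in $[0,\infty]$, so that $\Theta=A\times\mathcal G\times\bar\Sigma$ is compact. Regard $K$ as a function on $\Theta$, equal to $+\infty$ where $\sigma\in\{0,\infty\}$.

We claim that if $r<K(\theta)$, then some $s_j$ satisfies $\ell(s_j,\cdot)>r$ at all points near $\theta$ with $0<\sigma<\infty$. There are three cases for $\theta=(u,G,\sigma)$.

- If $0<\sigma<\infty$, apply Lemma A.2 (ii) and (iii).
- If $\sigma=0$, take $g=0$ and $\lambda\cdot(m-u)>r+1$. By Assumption 2.1(a), $\Lambda_F(\lambda)\to0$ as $\sigma\to0$, uniformly over $\mathcal G$.
- If $\sigma=\infty$, take $k=1$, $\lambda=0$ and $\int g\,dP_1>r+1$. By Assumption 2.1(b), uniformly over $\mathcal G$,
$$c_s(F)\le\log\big(1+Ce^{\|g\|_\infty}\sigma^{-d}\,|\mathrm{supp}\,g|\big)\to0\quad(\sigma\to\infty). \tag{7}$$

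The scores with $g=0$ show that $K(\theta)>0$ everywhere, since $F$ is centered and $u\ne m$. The claim and a finite subcover then give $J(A)>0$. Finiteness follows from Lemma A.2 (i).

For $r<J(A)$, another finite subcover gives $j_0$ such that $\max_{j\le j_0}\ell(s_j,F,u)>r$ for all $F\in\mathcal F$ and $u\in A$. Now apply (6). ∎

## IV. ALGORITHM: U-*Seq*RDT

At time $N\ge N_0$, the test accepts $\mathcal H_i$ if
$$S_N(A_{1-i})\ge b_i+\log(4N^3). \tag{R1}$$

For the Gaussian class we add a second rule, which handles signals with very large fluctuations. Let
$$E_N(A)=\big[\operatorname{dist}(\langle Y\rangle_k,A)\le N^{-1/16}\ \text{ for all }N^{1/4}\le k\le N\big].$$
Let $q_i(N)$ be the supremum of $\mathbb P(E_N(A_i))$ over all signals satisfying $\mathcal H_{1-i}$ and all $\sigma>0$. The *buffer* $M_i$ is the least nonnegative integer with $\sum_{N>M_i}q_i(N)\le\alpha_{1-i}/2$. The test also accepts $\mathcal H_i$ if
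$$N>M_i\ \text{ and }\ E_N(A_i)\text{ occurs}. \tag{R2}$$

U-*Seq*RDT stops at the first time $T^*$ at which a hypothesis is accepted, with ties broken arbitrarily. Controlling errors with a buffer is an idea of [2].

### A. Buffer properties

Let $\Pi$ be convolution with the standard Gaussian density, acting on $L^2(\mathbb R^d)$. For a bounded Borel set $B$, let $\rho(B)$ be the operator norm of $\mathbb 1_B\Pi\mathbb 1_B$. It is the asymptotic probability per step that a standard Gaussian walk survives in $B$. Define
$$\kappa_i=\int_0^\infty\log\frac1{\rho(tA_i)}\,dt,\qquad\Gamma_i=\frac32(\Delta\kappa_i)^{2/3}=\min_{r>0}\Big\{\kappa_ir+\frac{\Delta^2}{2r^2}\Big\}. \tag{8}$$
By Lemma B.1, $0<\kappa_i<\infty$.

**Proposition 4.1:** For the Gaussian class, $M_i$ is finite, and $M_i\le(1+o(1))(b_i/\Gamma_i)^3$ as $b_i\to\infty$.

*Proof:* Let $0<\gamma<\Gamma_i$. Lemma C.1 gives $q_i(N)\le e^{-\gamma N^{1/3}}$ for large $N$, and $\sum_{N>M}e^{-\gamma N^{1/3}}=e^{-(\gamma+o(1))M^{1/3}}$. ∎

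**Theorem 4.2 (PFA and PMD):** U-*Seq*RDT belongs to $\mathcal C$.

*Proof:* Suppose that $\mathcal H_{1-i}$ holds. By Proposition 3.1, the probability that (R1) ever accepts $\mathcal H_i$ is at most $\alpha_{1-i}\sum_N1/(4N^2)<\alpha_{1-i}/2$. Rule (R2), when present, adds at most $\alpha_{1-i}/2$. ∎

## V. ANALYSIS: OPTIMAL SAMPLE SIZE

We use two published ergodic theorems.

- *Barron [17].* For a stationary ergodic process with densities $p_N$, finite entropies and finite entropy rate $h$, we have $-N^{-1}\log p_N(Y_1,\dots,Y_N)\to h$ almost surely.
- *Kakutani [18].* Let $(\theta_\omega)$ be a measurable family of measure-preserving maps of a probability space, and let $\omega_1,\omega_2,\dots$ be i.i.d. If only trivial sets are invariant under almost every $\theta_\omega$, then $(y,\omega_1,\omega_2,\dots)\mapsto(\theta_{\omega_1}y,\omega_2,\dots)$ is ergodic for the product measure.

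**Theorem 5.1 (Optimality for each signal):** Fix any true noise law in $\mathcal F$. Suppose that Assumption 2.2 holds with $m$ in the interior of $A_i$, and put $J=J(A_{1-i})$. As $\alpha_0,\alpha_1\to0$:

(i) for every $\varepsilon\in(0,1)$, $\ \sup_{\mathcal C}\mathbb P[T\le(1-\varepsilon)b_i/J]\to0$;

(ii) $T^*/b_i\to1/J$ in probability;

(iii) if, in addition, $\Xi$ satisfies $\mathcal H_i$ and $\sup_N\langle|\Xi|\rangle_N$ is almost surely bounded by a constant, then
$$\mathbb E[T^*]\sim\inf_{\mathcal C}\mathbb E[T]\sim b_i/J.$$

*Proof of statement (i):* By Remark 1, we may assume that $\Xi=\bar\Xi$. Write $b=b_i$, $A=A_{1-i}$ and $N=\lfloor(1-\varepsilon)b/J\rfloor$.

*Step 1: Wrong decisions.* Almost surely $\langle\Xi\rangle_t\in A_i$ for all $t$ from some random $t_0$ onward. Replacing the first $t_0$ samples by their mean gives a signal that satisfies $\mathcal H_i$ and does not depend on $\alpha_0,\alpha_1$. By Remark 1, $\sup_{\mathcal C}\mathbb P[T<\infty,\mathcal D\ne i]\to0$. It remains to bound $\mathbb P[T\le N,\mathcal D=i]$.

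*Step 2: A competing signal.* Let $\eta=\varepsilon J/8$. By Lemma A.2 (i), each $K(F,\cdot)$ is continuous. Hence there are $F\in\mathcal F$ and $u$ in the interior of $A$ with $K(F,u)<J+\eta$.

Choose $k$ such that $h_l<l(h+\eta)$ for $l\in\{k,k+1\}$. For both lengths, choose a decomposition with $\mathbb E\langle U\rangle_l=u$ and cost $C_l<l(J+\eta)$. Let $\nu_l$ be the law of $U$, and $\pi_l(\cdot\mid y)$ its conditional law given $U+V=y$. Let $r_l$ be the density of $(U,U+V)$ with respect to $\nu_l(dx)\prod_tf(y_t-x_t)\,dy$. Then $\log r_l$ is integrable, with mean $C_l$.

Fix $n_0\in\mathbb N$. Cut the times after $n_0$ into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$. Their lengths $l_j$ are i.i.d., uniform on $\{k,k+1\}$ and independent of $Y$. Set $U_t=u$ for $t\le n_0$, and consider two joint laws with this same distribution of lengths.

- Under $\mathbb P$, $Y\sim P$, and the $U_{\mathcal B_j}$ are drawn conditionally independently from $\pi_{l_j}(\cdot\mid Y_{\mathcal B_j})$.
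- Under $\mathbb Q$, the $U_{\mathcal B_j}$ are drawn independently from $\nu_{l_j}$, and $Y$ is instead $U$ plus independent i.i.d. noise of law $F$.

Under $\mathbb P$, the sequence $(l_j,U_{\mathcal B_j},Y_{\mathcal B_j})_j$ is stationary, and its law does not depend on $n_0$. It is ergodic by Kakutani's theorem, with $\omega_j$ consisting of $l_j$ and a uniform variable used to draw $U_{\mathcal B_j}$. Indeed, a set invariant under the shifts by $k$ and by $k+1$ is invariant under the shift by $1$.

*Step 3: The running mean of $U$.* The block sums of $U_t-u$ are centered, and the $U_t$ are integrable by Lemma A.2. Hence $\sum_{s=1}^t(U_{n_0+s}-u)=o(t)$ almost surely under $\mathbb P$.

Take $\delta>0$ such that the ball of radius $\delta$ about $u$ lies in $A$, and let $\Omega_0=[\langle U\rangle_t\in A\text{ for all }t\le N]$. Then
$$\mathbb P(\Omega_0^c)\le\mathbb P\Big[\exists t:\Big|\sum_{s=1}^t(U_{n_0+s}-u)\Big|>\delta(n_0+t)\Big]=:\zeta(n_0),$$
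and $\zeta(n_0)\to0$ as $n_0\to\infty$.

On $\Omega_0$, the sequence $U_1,\dots,U_N$, continued by the constant $\langle U\rangle_N$, satisfies $\mathcal H_{1-i}$. Conditioning on $U$ gives, for every test in $\mathcal C$,
$$\mathbb Q\big(\Omega_0\cap[T\le N,\mathcal D=i]\big)\le e^{-b}. \tag{9}$$

*Step 4: Change of measure.* Let $N_n=n_0+l_1+\dots+l_n$. For the variables up to the end of block $n$, the log-likelihood ratio of $\mathbb P$ to $\mathbb Q$ is
$$\mathcal L_n=\log p_{N_n}(Y_1,\dots,Y_{N_n})-\sum_{t\le n_0}\log f(Y_t-u)+\sum_{j\le n}\log\frac{r_{l_j}(U_{\mathcal B_j},Y_{\mathcal B_j})}{p_{l_j}(Y_{\mathcal B_j})}.$$
By Barron's theorem and the ergodic theorem, $\mathbb P$-almost surely,
$$\frac{\mathcal L_n}{N_n}\to-h+\frac{C_k+C_{k+1}+h_k+h_{k+1}}{2k+1}<J+2\eta.$$

Take $n=\lceil(1+\varepsilon/2)N/(k+\tfrac12)\rceil$. Since $(1-\varepsilon)(1+\varepsilon/2)(1+\varepsilon/4)<1-\varepsilon/4$, the event
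$$\Omega_1=[N_n\ge N,\ \mathcal L_n\le(1-\varepsilon/4)b]$$
has $\mathbb P$-probability tending to $1$. Its intersection with the event in (9) is determined by the end of block $n$. Therefore
$$\mathbb P[T\le N,\mathcal D=i]\le e^{-\varepsilon b/4}+\mathbb P(\Omega_1^c)+\zeta(n_0).$$
The right side does not depend on the test. Let $b\to\infty$ and then $n_0\to\infty$.

*Proof of statement (ii):* By Proposition 3.2, almost surely (R1) holds at time $\lceil(1+\varepsilon)b/J\rceil$ for all large $b$. The matching lower bound follows from (i) and Theorem 4.2.

*Proof of statement (iii):* By (i) and (ii), it suffices to show that $T^*/b$ is uniformly integrable. Consider the event
$$\big[\,|\langle X\rangle_N|\le\Delta/2,\ \ \langle|X|\rangle_N\le\mathbb E|X_1|+1\,\big].$$
Its complement has probability at most $Ce^{-cN}$ by Chernoff's bound.

On this event, at least half of $Y_1,\dots,Y_N$ lie in a fixed ball. Take a listed score with $k=1$, $\lambda=0$, $g\ge5$ on that ball and $g\ge-1$ everywhere. By (7), there is $\sigma_1$ such that this score gives $L_N\ge N$ for all candidate laws with $\sigma\ge\sigma_1$.

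For candidate laws with $\sigma\le\sigma_1$, we have $\Lambda_F(\lambda)\le C|\lambda|^2$ when $|\lambda|\le1$. Also, $|\langle Y\rangle_N-u|\ge\Delta/2$ for all $u\in A$ when $N\ge N_0$. Use the $2d$ scores with $g=0$ and $\lambda$ equal to $\pm t$ times a coordinate vector. One of them gives $L_N/N\ge t\Delta/(2\sqrt d)-Ct^2$, which is positive for a small rational $t$.

Thus $S_N(A)\ge cN$ on the event, for all large $N$. It follows that $\mathbb P[T^*>N]\le Ce^{-cN}$ for $N\ge Cb$ and $b\ge1$, which gives uniform integrability. ∎

We next evaluate $J$ for Gaussian noise. Let $R_k(D)$ be the infimum of $I(U+V;U)/k$ over decompositions of length $k$ with $\mathbb E|V|^2\le kD$. The rate-distortion function of $P$ under squared error is $R=\inf_kR_k=\lim_kR_k$.

**Theorem 5.2 (Gaussian noise of unknown variance):** In Theorem 5.1, let $\mathcal F$ be the Gaussian class. Let $\sigma_*^2$ be the true variance and $a=\operatorname{dist}(m,A_{1-i})$.

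(i) The rate $J$ is given by (1).

(ii) Let $d=1$ and $\mathbb E\bar\Xi_1^2<\infty$. Let $\varphi$ be the density, with respect to $d\omega/2\pi$ on $[-\pi,\pi]$, of the absolutely continuous part of the spectral measure of $P$. Let $w$ solve $\frac1{2\pi}\int(w-\varphi)^+d\omega=a^2$. Then
$$\frac1{4\pi}\int_{-\pi}^{\pi}\log^+\frac w{\varphi(\omega)}\,d\omega\ \le\ J\ \le\ \frac12\log\Big(1+\frac{a^2}{\sigma_*^2}\Big). \tag{10}$$
The first inequality is an equality if $\bar\Xi$ is Gaussian. Both are equalities if $\bar\Xi$ has a singular spectral measure.

The left side of (10) is Shannon's water-filling expression for the capacity at input power $a^2$ and noise spectrum $\varphi$ [19].

*Proof of statement (i):* Let $F=\mathcal N(0,vI_d)$ and $z=m-u$. If $\mathbb E\langle V\rangle_k=z$, then
$$\mathbb E|V|^2=k|z|^2+\sum_t\mathbb E|V_t-z|^2.$$
Moving a constant from $V$ to $U$ preserves $I(U+V;U)$, and centering $V$ does not increase $\mathbb E|V|^2$. So (3) gives
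$$K_k(F,u)=\frac{|z|^2}{2v}+\inf_{D>0}\Big\{R_k(D)+\frac D{2v}\Big\}+\frac d2\log(2\pi v)-\frac{h_k}k.$$
Since $R_k\ge R$ and $R_k\to R$, the right side converges to the same expression with $R$ and $h$. This limit is $K(F,u)$ by Lemma A.2 (iv). Minimizing over $u$ and $v$ gives $|z|=a$ and $v=(D+a^2)/d$, hence (1).

*Proof of statement (ii):* For the upper bound, take $|z|=a$, $U=\bar\Xi-z$, $V=X+z$ and $v=\sigma_*^2+a^2$.

For the lower bound, let $\mu_1,\dots,\mu_k\ge\sigma_*^2$ be the eigenvalues of the covariance matrix of $P_k$. Write a decomposition of finite cost in the eigenbasis, and put $D_t=\mathbb E\operatorname{Var}(V_t\mid U)$. Since $V_t$ and $U_t+V_t$ have the same conditional variance, $D_t\le\mu_t$.

The conditional entropy of $V$ given $U$ is at most $\frac12\sum_t\log(2\pi eD_t)$, and $\mathbb E|V|^2\ge kz^2+\sum_tD_t$. With $\chi(x)=\frac12(x-1-\log x)$, we get $C_F\ge kz^2/(2v)+\sum_t\chi(D_t/v)$. Hence
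$$K_k(F,u)\ge\frac{z^2}{2v}+\frac1k\sum_t\chi\Big(\frac{\min(\mu_t,v)}v\Big).$$
If $P$ is Gaussian, equality is attained by independent Gaussian $U$ and $V$, where the components of $V$ have variances $\min(\mu_t,v)$.

Szegő's theorem for finite measures [20] states that $k^{-1}\sum_t\psi(\mu_t)\to\frac1{2\pi}\int\psi(\varphi)\,d\omega$ for continuous $\psi$ of compact support. It applies because all $\mu_t\ge\sigma_*^2$ and the summand vanishes when $\mu_t\ge v$. Thus $J\ge\inf_v\Psi(v)$, with equality for Gaussian $P$, where
$$\Psi(v)=\frac{a^2}{2v}+\frac1{2\pi}\int_{\varphi<v}\chi(\varphi/v)\,d\omega.$$
We have $2v^2\Psi'(v)=\frac1{2\pi}\int(v-\varphi)^+d\omega-a^2$. The minimum is therefore at $v=w$, where $\Psi$ equals the left side of (10).

Finally, if the signal has a singular spectral measure, then $\varphi=\sigma_*^2$ and the two bounds coincide. ∎

## VI. AN EXTENSION TO ARBITRARY SIGNALS

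We now drop Assumption 2.2 and consider the worst signal allowed by (2).

**Theorem 6.1 (Minimax sample size):** Let $\mathcal F$ be the Gaussian class and fix the true variance $\sigma_*^2>0$.

(i) For $i=0,1$, as $\alpha_0,\alpha_1\to0$,
$$\inf_{\mathcal C}\ \sup_{\Xi\in\mathcal H_i}\mathbb E[T]\ \sim\ \sup_{\Xi\in\mathcal H_i}\mathbb E[T^*]\ \sim\ \frac{8}{27\,\Delta^2\kappa_i^2}\,\log^3\frac1{\alpha_{1-i}}. \tag{11}$$

(ii) If instead $\tau_H=\infty$ and $\alpha_0+\alpha_1<1$, every test in $\mathcal C$ has $\sup_{\Xi\in\mathcal H_1}\mathbb E[T]=\infty$.

*Proof of statement (i):* The right side of (11) equals $(b_i/\Gamma_i)^3$.

For the upper bound, suppose that $\mathcal H_i$ holds and $N>\max(M_i,N_0^4)$. If $T^*>N$, then $E_N(A_i)$ fails, so $|\langle X\rangle_k|>N^{-1/16}$ for some $k\in[N^{1/4},N]$. Hence
$$\mathbb P[T^*>N]\le2dN\exp\big(-N^{1/8}/(2d\sigma_*^2)\big).$$
This is summable, so $\mathbb E[T^*]\le M_i+C$ uniformly in the signal. Apply Proposition 4.1.

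For the lower bound, fix $\eta\in(0,1)$ and let $n=\lfloor((1-\eta)b_i/(\Gamma_i+\eta))^3\rfloor$. Let $Z$ be a standard Gaussian random walk independent of $X$. In Lemma C.2, take $|u_1-u_0|$ close to $\Delta$ and $r$ the minimizer in (8). This gives $u_0\in A_{1-i}$ and $\sigma=rn^{1/3}$ such that the event
$$E=[\,u_0+\sigma Z_k/k\in A_i\ \text{ for }1\le k\le n\,]$$
satisfies $\mathbb P(E)\ge e^{-(\Gamma_i+\eta)n^{1/3}}\ge e^{-(1-\eta)b_i}$ for large $b_i$.

Let $(\Xi_k)_{k\le n}$ have the law of $(u_0+\sigma(Z_k-Z_{k-1}))_{k\le n}$ conditioned on $E$, and put $\Xi_k=\langle\Xi\rangle_n$ for $k>n$. This signal satisfies $\mathcal H_i$.

Without the conditioning, the first $n$ observations would be those of the constant signal $u_0$ in Gaussian noise of variance $\sigma^2+\sigma_*^2$. That is an instance of $\mathcal H_{1-i}$. So, under the signal $\Xi$, every test in $\mathcal C$ satisfies
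$$\mathbb P[T\le n]\le\alpha_i+\frac{\alpha_{1-i}}{\mathbb P(E)}. \tag{12}$$
The right side is at most $\alpha_i+e^{-\eta b_i}$, which tends to $0$. Thus $\mathbb E[T]\ge(1-o(1))n$. Let $\eta\to0$.

*Proof of statement (ii):* Use (12) with $i=1$, $u_0=0$ and $n$ fixed. As $\sigma\to\infty$, $\mathbb P(E)\to1$. Hence $\sup_\Xi\mathbb E[T]\ge(1-\alpha_0-\alpha_1)n$ for every $n$. ∎

*Remark 2:* The least favorable signal imitates a noise of large level $\sigma$. Such a noise keeps the early running means inside $A_i$ with probability about $e^{-\kappa_i\sigma}$. It then sustains a drift $\Delta$ for $n$ samples with probability about $e^{-n\Delta^2/(2\sigma^2)}$. These costs balance when $\sigma$ has order $n^{1/3}$, which produces the cube. The amplitude of this signal grows with $b_i$, so there is no conflict with Theorem 5.1.

## VII. DISCUSSION

### A. Comparison: known variance and Student's rate

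If $\mathcal F$ is the single law $\mathcal N(0,\sigma_*^2I_d)$, then $J=a^2/(2\sigma_*^2)$ for every signal in Theorem 5.1. The scores with $g=0$ give the lower bound, and the decomposition $(\bar\Xi-z,X+z)$ gives the upper bound. With an unknown variance, the rate depends on the structure of the signal.

For $d=1$, treating all fluctuations as noise leads to Student's rate $\frac12\log(1+a^2/\operatorname{Var}Y_1)$. This tends to zero as the interference grows. The loss is often avoidable. By (10), periodic interference of any power costs nothing to first order. Interference of any finite power that leaves half of the frequency band free still allows $J\ge\frac14\log(1+2a^2/\sigma_*^2)$.

### B. Scope

The error guarantees hold for all $\alpha_0,\alpha_1$, while the sample size results are first-order asymptotics. Convergence in Theorem 5.1 is not claimed to be uniform over signals. Assumption 2.1 excludes heavy-tailed noise, which the formulation in [2] allows. We do not claim that (5) or the buffers can be computed efficiently.

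## VIII. CONCLUSION

Sequential RDT remains possible without knowledge of the noise level. For light-tailed noise classes and eventually ergodic signals, one test attains the optimal rate (4), which for Gaussian noise is the rate-distortion expression (1). Over all non-stationary signals in Gaussian noise, the minimax expected sample size is cubic in $\log(1/\alpha)$, with the constant in (11). Efficient implementations and second-order terms remain open.

## APPENDIX A: USEFUL LEMMAS

**Lemma A.1:** For probability laws $P'$ and $\mu$ on $\mathbb R^n$,
$$\inf_{U+V\sim P'}\mathrm{KL}(\mathbb P_{U,V}\|\mathbb P_U\otimes\mu)=\sup_g\Big\{\int g\,dP'-\sup_x\log\int e^{g(x+v)}\mu(dv)\Big\},$$
where $g$ ranges over continuous functions of compact support.

*Proof:* We show that both sides equal $\inf_Q\mathrm{KL}(P'\|Q*\mu)$, where $Q$ ranges over probability laws.

The left side is at least this infimum by data processing. Conversely, suppose that $\mathrm{KL}(P'\|Q*\mu)<\infty$. Give $(U,V)$ the density $\frac{dP'}{d(Q*\mu)}(x+v)$ with respect to $Q\otimes\mu$. Then $U+V\sim P'$, and the chain rule gives
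$$\mathrm{KL}(P'\|Q*\mu)=\mathrm{KL}(\mathbb P_{U,V}\|\mathbb P_U\otimes\mu)+\mathrm{KL}(\mathbb P_U\|Q).$$

For the right side, let $Q$ range over the weakly compact set of laws on the one-point compactification of $\mathbb R^n$, with $\infty+v=\infty$. Mass at infinity only increases $\mathrm{KL}(P'\|Q*\mu)$, so the infimum is unchanged. By the Donsker–Varadhan formula, this divergence is the supremum of
$$\int g\,dP'-\log\iint e^{g(x+v)}\mu(dv)\,Q(dx)$$
over $g$ continuous on the compactification.

This expression is convex and weakly continuous in $Q$, and concave and continuous in $g$. Sion's minimax theorem [21] exchanges the infimum and the supremum. For fixed $g$, the infimum is attained at a point mass. Finally, adding a constant to $g$ has no effect, and functions vanishing at infinity are uniform limits of compactly supported ones. ∎

**Lemma A.2:** Under Assumption 2.2, decompositions of finite cost are integrable, and:

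(i) $K_k(F,\cdot)$ and $K(F,\cdot)$ are finite and convex on $\mathbb R^d$;

(ii) for fixed $k$ and $g$, $\ell$ is continuous in $(\lambda,u,G,\sigma)$ for $0<\sigma<\infty$;

(iii) $K(F,u)=\sup_j\ell(s_j,F,u)$;

(iv) $K=\limsup_kK_k$.

*Proof:* The entropy inequality gives $\mathbb E|V|\le C_F+\log\int e^{|v|}F^k(dv)$. So a finite cost makes $V$, and hence $U$, integrable. The same holds with $F_\lambda$ in place of $F$.

(i) Mixtures of decompositions are decompositions, and relative entropy is jointly convex. This proves convexity.

For finiteness, let $\bar Y\sim P$ and take $U_t=\lfloor\bar Y_t\rfloor+x$, with coordinatewise integer parts and $x$ chosen to give mean $u$. The discrete entropy $H$ of $\lfloor\bar Y_1\rfloor$ is finite because $\mathbb E|\bar Y_1|<\infty$. By (3), for every $k$,
$$K_k(F,u)\le H+\sup_{v\in[0,1)^d-x}\log\frac1{f(v)}-h<\infty.$$

(ii) By Assumption 2.1(a), $\Lambda_F(\lambda)$ is continuous and $F_\lambda$ is weakly continuous in $(\lambda,G,\sigma)$. The functions $v\mapsto e^{g(x+v)}$ have common positive upper and lower bounds and a common Lipschitz constant. Weak convergence is uniform over such a family, so $c_s(F)$ is continuous.

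(iii) For a decomposition with $\mathbb E\langle U\rangle_k=u'$,
$$C_{F_\lambda}=C_F-k\big[\lambda\cdot(m-u')-\Lambda_F(\lambda)\big].$$
Take the infimum over all decompositions and apply Lemma A.1 with $\mu=F_\lambda^k$. This gives
$$\sup_g\ell\big((k,g,\lambda),F,u\big)=\inf_{u'}\big\{K_k(F,u')+\lambda\cdot(u'-u)\big\}.$$
A finite convex function has a subgradient at $u$, so the supremum of the right side over $\lambda$ is $K_k(F,u)$. Since $\ell$ is continuous in $\lambda$, and in $g$ for the uniform norm, the listed scores suffice. Take the supremum over $k$.

(iv) Cut a decomposition of length $jk$ into $j$ pieces $(U^{(t)},V^{(t)})$ of length $k$. Each is a decomposition, by stationarity. Superadditivity with respect to a product measure, followed by convexity, gives
$$\mathbb E\,\mathrm{KL}(\mathbb P_{V|U}\|F^{jk})\ge\sum_t\mathbb E\,\mathrm{KL}(\mathbb P_{V^{(t)}|U}\|F^k)\ge\sum_tC_F(U^{(t)},V^{(t)}).$$
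By (i), $K_{jk}\ge K_k$ for all $j$, which proves the claim. ∎

## APPENDIX B: PROPERTIES OF THE SURVIVAL RATE

**Lemma B.1:** Let $B,B'$ be bounded Borel sets.

(i) $\rho$ is translation invariant, $\rho(B)\le\min(1,|B|)$, and $|\rho(B)-\rho(B')|\le2|B\triangle B'|^{1/2}$.

(ii) $\|\mathbb 1_B\Pi\mathbb 1_{B'}\|\le\sqrt{\rho(B)\rho(B')}$.

(iii) If $|B|>0$, a standard Gaussian walk started anywhere in $B'$ lies in $B$ at steps $1,\dots,n$ with probability at least $c\rho(B)^n$, where $c=c(B,B')>0$.

(iv) $0<\kappa_i<\infty$.

*Proof:* (i) The operator $\Pi$ is a contraction that commutes with translations. Hilbert–Schmidt norms give $\rho(B)\le|B|$, and $\|\mathbb 1_E\Pi\|\le|E|^{1/2}$ for every Borel set $E$. Apply the latter with $E=B\triangle B'$.

(ii) The operator $\Pi$ is positive semidefinite, and $\|\mathbb 1_B\Pi^{1/2}\|^2=\rho(B)$.

(iii) The operator $\Pi_B=\mathbb 1_B\Pi\mathbb 1_B$ is compact, positive semidefinite and nonzero. Its normalized top eigenfunction $e=\Pi_Be/\rho(B)$ is bounded. The density after one step is bounded below on $B$, so the probability is at least
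$$c\,(\mathbb 1_B,\Pi_B^{n-1}\mathbb 1_B)_{L^2}\ge c\,\|e\|_\infty^{-2}\,(e,\Pi_B^{n-1}e)_{L^2}=c\,\|e\|_\infty^{-2}\rho(B)^{n-1}.$$
The inequality holds because the kernel is nonnegative.

(iv) The function $t\mapsto\rho(tA_i)$ is positive and continuous. For $t\le1$, the test function $\mathbb 1_{tA_i}$ and (i) give $ct^d\le\rho(tA_i)\le Ct^d$. For large $t$, use a dilation of a smooth function supported in $A_i$. The Fourier multiplier of $\Pi$ is $e^{-|\omega|^2/2}\ge1-|\omega|^2/2$, so $\rho(tA_i)\ge1-C/t^2$. These bounds prove the claim. ∎

## APPENDIX C: BOUNDS ON THE CONFINEMENT PROBABILITY

Here $Z$ is a standard Gaussian random walk in $\mathbb R^d$ with $Z_0=0$.

**Lemma C.1:** $\limsup_NN^{-1/3}\log q_i(N)\le-\Gamma_i$.

*Proof:* Condition on a signal satisfying $\mathcal H_{1-i}$, and write the noise sums as $\sigma Z_k$. Let $k_0=\lceil N^{1/4}\rceil$ and $k_1=\lceil N^{1/2}\rceil$. Let $A^{(N)}$ be the closed $N^{-1/16}$-neighborhood of $A_i$. For large $N$, the event $E_N(A_i)$ implies two independent events:

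(a) for $k_0\le k\le k_1$, $Z_k$ lies in a deterministic translate $B_k$ of $(k/\sigma)A^{(N)}$;

(b) $\sigma|Z_N-Z_{k_1}|\ge(\Delta-N^{-1/16})N-(2\tau_H+1)k_1=(\Delta-o(1))N$.

The probability of (a) is the inner product of the density of $Z_{k_0}$ with the function $\mathbb 1_{B_{k_0}}\Pi\mathbb 1_{B_{k_0+1}}\cdots\Pi\mathbb 1_{B_{k_1}}$. That density has $L^2$ norm at most $1$. By Lemma B.1 (i) and (ii),
$$\mathbb P(\text{a})\le|B_{k_1}|^{1/2}\prod_{k_0<k<k_1}\rho(B_k). \tag{13}$$
The prefactor is at most $CN^{d/4}$ when $\sigma\ge1$. For each $\eta\in(0,1)$, the Gaussian tail bound gives, for large $N$,
$$\mathbb P(\text{b})\le C_\eta\exp\big(-(1-\eta)\Delta^2N/(2\sigma^2)\big). \tag{14}$$

Both bounds are uniform in the signal. By passing to subsequences, it suffices to treat $\sigma=\sigma_N$ with $\sigma_NN^{-1/3}\to r\in[0,\infty]$.

If $r=0$, then (14) gives $N^{-1/3}\log\mathbb P(\text{b})\to-\infty$. If $r=\infty$, then $\rho(B_k)\le|B_k|\to0$ uniformly over $k\le N^{1/3}$, and (13) gives the same limit for (a).

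Let $0<r<\infty$. For each $t>0$, eventually $k_0<\lceil t\sigma\rceil<k_1$, and $\rho(B_{\lceil t\sigma\rceil})\to\rho(tA_i)$ by Lemma B.1 (i). Fatou's lemma gives
$$\liminf\frac1\sigma\sum_{k_0<k<k_1}\log\frac1{\rho(B_k)}\ge\kappa_i.$$
Multiply (13) by (14) and let $\eta\to0$. The resulting exponent is at least $\kappa_ir+\Delta^2/(2r^2)\ge\Gamma_i$. ∎

**Lemma C.2:** Let $u_0\in\mathbb R^d$, let $u_1$ be interior to $A_i$, and let $\sigma=rn^{1/3}$ with $r>0$. Then
$$\liminf_nn^{-1/3}\log\mathbb P\big[u_0+\sigma Z_k/k\in A_i\text{ for }1\le k\le n\big]\ge-\kappa_ir-\frac{|u_1-u_0|^2}{2r^2}.$$

*Proof:* Put $W_k=Z_k+ku_0/\sigma$. We need $W_k\in(k/\sigma)A_i$ for $k\le n$. Take $\delta>0$ such that the closed ball of radius $\delta$ about $u_1$ lies in $A_i$. Fix $t_*\ge\max(1,2/\delta)$, and let $k_1=\lfloor t_*\sigma\rfloor$ and $k_2=k_1+1$. We treat three ranges of times.

*Times $k\le k_1$.* On the required event, $|W_{k_1}|\le t_*\tau_H$. The density of $(W_k)_{k\le k_1}$ with respect to a driftless walk is
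$$\exp\big(u_0\cdot W_{k_1}/\sigma-k_1|u_0|^2/(2\sigma^2)\big),$$
which tends to $1$ uniformly on this event. We may therefore ignore the drift.

Take a fine partition $0<t_0<\dots<t_p=t_*$ with $t_0<1$, and let $B_j=\bigcap_{t_{j-1}\le t\le t_j}tA_i$. For $k\le t_0\sigma$, step $k$ succeeds with conditional probability at least $c(k/\sigma)^d$, where $c$ depends only on $A_i$. For $t_{j-1}\sigma<k\le t_j\sigma$, it suffices to stay in $B_j$, and Lemma B.1 (iii) applies. The probability $p^{(1)}$ of success up to time $k_1$ thus satisfies
$$\liminf\frac{\log p^{(1)}}\sigma\ge\int_0^{t_0}\log(ct^d)\,dt+\sum_j(t_j-t_{j-1})\log\rho(B_j).$$
Since $A_i$ is a ball or a shell, $\max_j|B_j\triangle t_jA_i|\to0$ as the mesh of $[t_0,t_*]$ tends to zero. By Lemma B.1 (i), the sum tends to $\int_{t_0}^{t_*}\log\rho(tA_i)\,dt\ge-\kappa_i$. Letting $t_0\to0$ gives $p^{(1)}\ge e^{-(\kappa_i+o(1))\sigma}$.

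*Time $k_2$.* With conditional probability bounded below independently of $n$, we have $|W_{k_2}-k_2u_1/\sigma|\le1$.

*Times $k_2\le k\le n$.* Let $\tilde Z_j=W_{k_2+j}-W_{k_2}-ju_1/\sigma$. This walk is independent of the past and has drift $(u_0-u_1)/\sigma$. Since $1\le\delta k_2/(2\sigma)$, it suffices that
$$|\tilde Z_j|\le\frac{\delta(k_2+j)}{2\sigma}\quad\text{for }0\le j\le n-k_2. \tag{15}$$
On (15), the density of $\tilde Z$ with respect to a driftless walk is at least
$$\exp\Big(-\frac n{2\sigma^2}\big(|u_1-u_0|^2+\delta|u_1-u_0|\big)\Big).$$

Embed the driftless walk in a Brownian motion $\mathsf B$. Then $\sqrt{k_2}\,\mathsf B_t/(k_2+t)$ is a standard Brownian bridge evaluated at $t/(k_2+t)$. So (15) holds if each coordinate of this bridge stays within $y=\delta\sqrt{k_2}/(2\sigma\sqrt d)$ of zero. By Kolmogorov's formula [22], one coordinate does so with probability
$$\frac{\sqrt{2\pi}}y\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8y^2)}\ge e^{-\pi^2/(8y^2)}\qquad(y\le1).$$
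Here $y\to0$ and $k_2\ge t_*\sigma$. For large $n$, the driftless probability of (15) is therefore at least $\exp(-d^2\pi^2\sigma/(2\delta^2t_*))$.

Multiplying these bounds shows that the limit inferior is at least
$$-\kappa_ir-\frac{|u_1-u_0|^2+\delta|u_1-u_0|}{2r^2}-\frac{d^2\pi^2r}{2\delta^2t_*}.$$
Let $t_*\to\infty$ and then $\delta\to0$. ∎
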